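\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}

\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\I{\mathcal{I}}
\def\X{\mathcal{X}}
\def\FF{\mathbb{F}}
\def\EE{\mathbb{E}}
\def\sX{\mathsf{X}}
\def\sZ{\mathsf{Z}}
\def\uu{{\bf u}}
\def\vv{{\bf v}}
\def\ee{{\bf e}}
\def\eps{\varepsilon}
\def\codim{\mathrm{codim}\,}

\title{\bf Triple Decomposition of Diagonal Tensors and a Triangle Removal Lemma for Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best bound on the triple rank in terms of the CP rank $R$ is the triple rank of the $R\times R\times R$ diagonal tensor. This tensor is a limit of triple products of bond dimension $r=O(\sqrt R)$, and it is open whether an exact decomposition of that size exists. We prove over every field that $R=o(r^2)$ as soon as one of the three factors is structured, the other two being arbitrary. The structured factor may have one nonzero entry per slice, or boundedly many nonzero entries per slice taken from a set of bounded size, or slices taken from a projective representation of a group of order $O(r^2)$. The question with three unrestricted factors remains open. The proofs rest on two general theorems: a triangle removal lemma for subspaces, and a Ruzsa--Szemer\'edi theorem for polymatroids. The second also shows that coded caching with constant rate, cache fraction bounded away from one, at least as many files as users, and the same uncoded placement for all files needs superlinear subpacketization, whatever zero-error delivery code is used.
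\end{abstract}

\section{Introduction}

Qi, Chen, Bakshi and Zhang \cite{QCBZ} introduced the triple decomposition $\X=\A\B\C$ of a third order tensor. It is the tensor network on a triangle with equal bond dimensions $r$ \cite{LQY,BDG}, and the least possible $r$ is the triple rank. One of their main arguments for this format is that the triple rank never exceeds the CP rank. It is natural to ask for the sharp form of that comparison.

The extremal case is the diagonal tensor $\D_R$ with $R$ ones. So one wants the largest $R$ for which $\D_R$ has a triple decomposition of bond dimension $r$. In algebraic complexity this number is the subrank of $r\times r$ matrix multiplication. In quantum information it is the size of the largest GHZ state that three parties can obtain exactly, with positive probability, from pairwise maximally entangled states of dimension $r$ \cite{VC}.

The approximate version is settled. Strassen \cite{St} showed that $R=\lceil 3r^2/4\rceil$ is reached in the limit, and Kopparty, Moshkovitz and Zuiddam \cite{KMZ} proved that this is optimal; see \cite{CGZ} for recent extensions. For exact decompositions the known constructions use Behrend's sets \cite{Be} and give only $R\ge r^2e^{-O(\sqrt{\log r})}$. Whether $R$ can be of order $r^2$ is not known.

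If every slice of all three factors has one nonzero entry, an exact decomposition of $\D_R$ is a graph in which each edge lies in exactly one triangle. Then $R=o(r^2)$ by the theorem of Ruzsa and Szemer\'edi \cite{RS}, with the best bound due to Fox \cite{Fo}. That argument does not allow terms to cancel. With general factors there is no graph to which it could be applied.

In this paper, we prove $R=o(r^2)$ when two factors are completely arbitrary and the third belongs to one of three classes:
\begin{itemize}
\item selection factors, with at most one nonzero entry in each slice;
\item sparse factors, with boundedly many nonzero entries in each slice, taken up to scaling from a set of bounded size;
\item group factors, with slices taken up to scaling from a projective representation of a group of order $O(r^2)$.
\end{itemize}
In each class, cancellation between the two free factors cannot close the gap between exact and approximate decomposition. We do not settle the case of three arbitrary factors.

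The main work is to extend the two classical theorems about triangles beyond graphs, and these extensions need no structural assumption on the subspaces or polymatroids involved. Theorem \ref{removal} replaces vertex neighborhoods by subspaces over any field, and triangle counts by ranks. Theorem \ref{poly} needs only a monotone submodular function, so it also applies to Shannon entropy. Shangguan, Zhang and Ge \cite{SZG} used the Ruzsa--Szemer\'edi theorem to rule out constant rate coded caching with linear subpacketization for placement delivery arrays. Theorem \ref{poly} extends their result to every zero-error delivery code, linear or not.

Our proofs do not use the regularity lemma, but they borrow two ideas from its theory: partitions generated by random samples, as in \cite{Is}, and a comparison of two widely separated scales, as in \cite{AFKS}.

Section 2 recalls the definitions and the known bounds. The removal lemma is proved in Section 3, and the theorem on polymatroids in Section 4. Section 5 treats the three classes of triple decompositions. The application to coded caching is in Section 6, and Section 7 lists what remains open.

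\section{CP Rank, Triple Rank and Diagonal Tensors}

Throughout, $\FF$ is an arbitrary field and $[r]=\{1,\dots,r\}$. Calligraphic letters denote tensors, and $\langle\cdot,\cdot\rangle$ is the standard bilinear pairing of vectors or matrices.

\begin{definition}[\cite{QCBZ}]
Let $\A\in\FF^{n_1\times r\times r}$, $\B\in\FF^{r\times n_2\times r}$ and $\C\in\FF^{r\times r\times n_3}$. Their triple product $\X=\A\B\C$ has the entries
$$x_{ijt}=\sum_{p,q,s=1}^r a_{iqs}b_{pjs}c_{pqt}.$$
We call $r$ the bond dimension. The least bond dimension for a given $\X$ is ${\rm TriRank}(\X)$.
\end{definition}

The slices of the factors are the $r\times r$ matrices $\A(i,:,:)$, $\B(:,j,:)$ and $C_t=\C(:,:,t)$. We regard the frontal slices $X_t=\X(:,:,t)$ as bilinear forms on $\FF^{n_1}\times\FF^{n_2}$. Define linear maps $A_q$ and $B_p$ with values in $\FF^r$ by $(A_q\uu)_s=\sum_i a_{iqs}u_i$ and $(B_p\vv)_s=\sum_j b_{pjs}v_j$. Let $A(\uu)$ and $B(\vv)$ be the $r\times r$ matrices whose rows are the vectors $A_q\uu$ and $B_p\vv$. Then
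\begin{equation}\label{form}
X_t(\uu,\vv)=\sum_{p,q=1}^r c_{pqt}\langle A_q\uu,B_p\vv\rangle=\langle C_tA(\uu),B(\vv)\rangle .
\end{equation}

The diagonal tensor $\D_R\in\FF^{R\times R\times R}$ has the frontal slices $X_t(\uu,\vv)=u_tv_t$. A tensor of CP rank at most $R$ has the form $\D_R\times_1U\times_2V\times_3W$, and the three matrices can be absorbed into the factors of any triple decomposition of $\D_R$. Hence
$$\max\{{\rm TriRank}(\X):{\rm CPRank}(\X)\le R\}={\rm TriRank}(\D_R).$$

\begin{definition}\label{classes}
Let $k$ be a positive integer. A factor of bond dimension $r$ is called
\begin{enumerate}
\item a selection factor if each slice has at most one nonzero entry;
\item $k$-sparse if there is $\Omega\subseteq\FF$ with $|\Omega|\le k$ such that each slice is a scalar multiple of a matrix with at most $k$ nonzero entries, all in $\Omega$;
\item a $k$-group factor if each slice is a scalar multiple of some $\sigma(g)$, where $\sigma:G\to GL_r(\FF)$ is a projective representation of a group with $|G|\le kr^2$.
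\end{enumerate}
\end{definition}

Over a fixed finite field, the condition on $\Omega$ is no restriction. The $r^2$ clock and shift matrices over $\mathbb C$ give an example of the third class. Since $\D_R$ is symmetric, we may always assume that the structured factor of a decomposition of $\D_R$ is $\C$.

The proof of ${\rm TriRank}(\X)\le{\rm CPRank}(\X)$ in \cite{QCBZ} amounts to a decomposition of $\D_R$ with three selection factors and $r=R$. Selection factors also give the following two known constructions. A list of $R$ triples $(p,q,s)$ defines such factors: the slices indexed by a triple have their nonzero entries at $(q,s)$, $(p,s)$ and $(p,q)$.

\begin{itemize}
\item Take the triples $(p,p+g,p+2g)$, where $p\le r/3$ and $g$ ranges over a subset of $[\lfloor r/3\rfloor]$ without three-term progressions. The product is exactly $\D_R$, with $R\ge r^2e^{-O(\sqrt{\log r})}$ \cite{Be,RS}.
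\item Over the reals, take the $\lceil3r^2/4\rceil$ triples with $p+q+s=h:=\lfloor 3(r+1)/2\rfloor$. The exponent $(p+q+s-h)^2$ is a sum of functions of two of the indices. So the entries can be weighted to give each triangle $(p,q,s)$ the weight $\tau^{(p+q+s-h)^2}$. The product tends to $\D_R$ as $\tau\to0$ \cite{St}.
\end{itemize}

We use the slice rank \cite{Ta} in the form
$${\rm SliceRank}(\X)=\min_{U,V}\big(\codim U+\codim V+\dim{\rm span}\{X_t|_{U\times V}:t\in[n_3]\}\big),$$
where $U\subseteq\FF^{n_1}$ and $V\subseteq\FF^{n_2}$ are subspaces.

\begin{lemma}[\cite{Ta}]\label{tao}
${\rm SliceRank}(\D_R)=R$.
\end{lemma}
{\bf Proof} Given $U$ and $V$, choose $I,J\subseteq[R]$ of sizes $\dim U$ and $\dim V$ such that $U$ projects onto $\FF^I$ and $V$ onto $\FF^J$. The forms $u_tv_t$ with $t\in I\cap J$ are linearly independent on $U\times V$. Also $|I\cap J|\ge R-\codim U-\codim V$. The upper bound is clear. \qed

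Finally, a polymatroid on a finite set is a monotone submodular function $f$ on its subsets with $f(\emptyset)=0$. We write $f(I\,|\,J)=f(I\cup J)-f(J)$, and drop the braces around single elements. This quantity is nonincreasing in $J$. Adding the elements of $I$ one at a time gives
\begin{equation}\label{chain}
\sum_{e\in I}f\big(e\,|\,J\cup(I\setminus e)\big)\le f(I\,|\,J)\le\sum_{e\in I}f(e\,|\,J).
\end{equation}

\section{A Triangle Removal Lemma for Subspaces}

Let $\sX$ and $\sZ$ be finite nonempty sets and $E\subseteq\sX\times\sZ$. Put $N(x)=\{z:(x,z)\in E\}$. Let $z_1,z_2,\dots$ be independent uniform elements of $\sZ$, and let
$$S_m(x)=\{z_1,\dots,z_m\}\cap N(x).$$
We say that $x$ and $x'$ are in the same $m$-class if $S_m(x)=S_m(x')$. There are at most $2^m$ classes. Given $\gamma>0$, a class is large if it has at least $\gamma2^{-m}|\sX|$ elements. At most $\gamma|\sX|$ elements lie outside the large classes.

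\begin{lemma}\label{sample}
Let $\eta>0$, and let $h$ be a function on the positive integers with $h(m)>m$. Put $m_0=1$, $m_{j+1}=h(m_j)$ and $m^*=m_{\lceil1/\eta\rceil}$. For every $E$ and every polymatroid $g$ on $\sZ$ with values in $[0,1]$, there is $m\le m^*$ such that $m'=h(m)$ satisfies
\begin{equation}\label{two}
\EE\, g\big(S_{m'}(x)\,|\,S_m(x)\big)\le\eta,\qquad
\EE\big[1_E(x,z)\,g\big(z\,|\,S_{m'}(x)\big)\big]\le\frac1{m'}.
\end{equation}
The expectations are over the samples and over independent uniform $x\in\sX$ and $z\in\sZ$.
\end{lemma}
{\bf Proof} The function $\varphi(m)=\EE\,g(S_m(x))$ is nondecreasing with values in $[0,1]$. Hence $\varphi(m_{j+1})-\varphi(m_j)\le\eta$ for some $j<\lceil1/\eta\rceil$. Taking $m=m_j$ gives the first inequality. The second expectation equals $\varphi(m'+1)-\varphi(m')$. The increments of $\varphi$ are nonincreasing by submodularity, and their sum is at most one. This gives the second inequality. \qed

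For subspaces $V\subseteq Y$ and $W\subseteq Y^*$, let ${\rm rank}(V,W)$ be the rank of the natural pairing on $V\times W$.

\begin{theorem}\label{removal}
For every $\eps\in(0,1)$ there is $\delta_0(\eps)\in(0,1)$ with the following property. Let $Y$ be a vector space of dimension $d\ge1$ over any field. Let $V_x\subseteq Y$ $(x\in\sX)$ and $W_z\subseteq Y^*$ $(z\in\sZ)$ be subspaces such that
$${\rm rank}(V_x,W_z)\le\delta_0(\eps)\,d\quad\mbox{for all }(x,z)\in E.$$
Then there are subspaces $V'_x\subseteq V_x$, $W'_z\subseteq W_z$ and a set $E'\subseteq E$ such that $V'_x\perp W'_z$ for all $(x,z)\in E'$, and
$$\sum_x\dim(V_x/V'_x)\le\eps d|\sX|,\quad\sum_z\dim(W_z/W'_z)\le\eps d|\sZ|,\quad|E\setminus E'|\le\eps|\sX||\sZ|.$$
\end{theorem}
{\bf Proof} Put
$$L=\lceil5/\eps\rceil,\quad\gamma=\eps/5,\quad\eta=\frac{\eps}{5L},\quad h(m)=\lceil25L2^m/\eps^2\rceil,\quad\delta_0=\frac{\eps}{5m^*}.$$
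Apply Lemma \ref{sample} to $g(S)=d^{-1}\dim\sum_{z\in S}W_z$, and obtain $m$ and $m'$. Define
$$P(x)=\sum_{z\in S_m(x)}W_z\ \subseteq\ P'(x)=\sum_{z\in S_{m'}(x)}W_z.$$
The space $P(x)$ depends only on the $m$-class $\alpha$ of $x$, and we denote it by $P_\alpha$.

In each large class $\alpha$, choose independent uniform representatives $x_{\alpha1},\dots,x_{\alpha L}$. Let
$$Q_\alpha=\sum_{l=1}^LP'(x_{\alpha l}),\qquad Z_\alpha=\bigcup_{l=1}^LN(x_{\alpha l}).$$
Let $E'$ consist of the edges $(x,z)\in E$ such that $x$ lies in a large class $\alpha$ and $z\in Z_\alpha$. Put $V'_x=V_x\cap Q_\alpha^\perp$ if $x$ lies in a large class $\alpha$, and $V'_x=V_x$ otherwise. Let $W'_z$ be the intersection of $W_z$ with all $Q_\alpha$ such that $\alpha$ is large and $z\in Z_\alpha$. Then $V'_x\perp W'_z$ on $E'$. We now bound the expectations of the three losses.

Suppose that $z$ is adjacent to a fraction $\theta$ of a large class $\alpha$. The expected number of deleted edges between $z$ and $\alpha$ is $|\alpha|\,\theta(1-\theta)^L\le|\alpha|/L$. Counting the other classes as well, we get
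\begin{equation}\label{lossE}
\EE\,\frac{|E\setminus E'|}{|\sX||\sZ|}\le\gamma+\frac1L.
\end{equation}

Let $x$ lie in a large class $\alpha$. The space $P_\alpha$ is a sum of at most $m$ spaces $W_z$ with $(x,z)\in E$, and $P_\alpha\subseteq Q_\alpha$. Therefore
$$\dim(V_x/V'_x)={\rm rank}(V_x,Q_\alpha)\le m\delta_0d+\sum_{l=1}^L\dim\big(P'(x_{\alpha l})/P(x_{\alpha l})\big).$$
Each representative has the distribution of $x$ conditioned on its class. Averaging over $x$ and using the first part of (\ref{two}), we get
\begin{equation}\label{lossV}
\EE\,\frac{\dim(V_x/V'_x)}d\le m\delta_0+L\eta.
\end{equation}

If $z\in N(x_{\alpha l})$, then $W_z\cap Q_\alpha$ contains $W_z\cap P'(x_{\alpha l})$. The latter space has codimension $d\cdot g(z\,|\,S_{m'}(x_{\alpha l}))$ in $W_z$. Hence
$$\frac{\dim(W_z/W'_z)}d\le\sum_{\alpha\ {\rm large}}\ \sum_{l=1}^L1_E(x_{\alpha l},z)\,g\big(z\,|\,S_{m'}(x_{\alpha l})\big).$$
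For a nonnegative function on $\sX$, the sum of its averages over the large classes is at most $2^m/\gamma$ times its average over $\sX$. The second part of (\ref{two}) now gives
\begin{equation}\label{lossW}
\EE\,\frac{\dim(W_z/W'_z)}d\le\frac{L2^m}{\gamma m'}.
\end{equation}

Each of the five terms on the right of (\ref{lossE})--(\ref{lossW}) is at most $\eps/5$. So for some choice of samples and representatives, the three normalized losses sum to at most $\eps$. \qed

Theorem \ref{removal} contains the triangle removal lemma for graphs. Given a tripartite graph, let $V_x$ and $W_z$ be the coordinate subspaces spanned by the neighbors of $x$ and $z$ in the third part. Then ${\rm rank}(V_x,W_z)$ counts the triangles on the edge $(x,z)$. One first deletes the edges that lie in many triangles. All the subspaces constructed in the proof are again coordinate subspaces, so passing to them deletes further edges.

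\section{A Ruzsa--Szemer\'edi Theorem for Polymatroids}

For $S\subseteq\sZ$, let $E[S]=E\cap(\sX\times S)$. We think of $E$ as a set of cells in an array, so that $E[z]$ is a column. The hypothesis below says that each cell of row $x$ is independent of all other cells in the columns that meet this row.

\begin{theorem}\label{poly}
Let $\eps\in(0,1]$ and $\Lambda\ge1$. Suppose that $|\sX|=|\sZ|=n$ and $|E|\ge\eps n^2$. Let $f$ be a polymatroid on $E$ such that $f(E)\le\Lambda n$ and
\begin{equation}\label{coloop}
f\big(e\,|\,E[N(x)]\setminus e\big)\ge1\quad\mbox{for all }e=(x,z)\in E.
\end{equation}
Then $n$ is at most a tower of twos of height $O(\Lambda/\eps^2)$, with an absolute implied constant.
\end{theorem}
{\bf Proof} Put
$$\gamma=\frac{\eps^2}4,\quad\eta=\frac{\eps^2}{4\Lambda},\quad c=\lceil\log_2(16\Lambda/\eps^4)\rceil,\quad h(m)=2^{m+c}.$$
Apply Lemma \ref{sample} to $g(S)=f(E[S])/(\Lambda n)$, and obtain $m$ and $m'$. After drawing the samples, choose $x$ uniformly in $\sX$ and then $x'$ uniformly in the $m$-class of $x$. The pair $(x,x')$ is exchangeable.

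If this class is large, let
$$G=\big(N(x)\cap N(x')\big)\setminus\{z_1,\dots,z_m\}.$$
Otherwise let $G=\emptyset$. Given the class, $x$ and $x'$ are independent. So the Cauchy--Schwarz inequality gives $\EE|N(x)\cap N(x')|\ge\eps^2n$, and hence
\begin{equation}\label{lowG}
\EE|G|\ge(\eps^2-\gamma)n-m.
\end{equation}

Write $e_z=(x,z)$, and define
$$G_x=\{e_z:z\in G\},\quad D=E[N(x)]\setminus G_x,\quad K=E[S_m(x')],\quad K'=E[S_{m'}(x')].$$
Since $S_m(x')=S_m(x)$ is disjoint from $G$, we have $K\subseteq D$. We also have $E[z]\setminus e_z\subseteq D$ for $z\in G$. By (\ref{chain}) and (\ref{coloop}),
\begin{align}
|G|\le f(G_x\,|\,D)&\le f(K'\,|\,D)+f(G_x\,|\,D\cup K')\nonumber\\
&\le f(K'\,|\,K)+\sum_{z\in G}f\big(e_z\,|\,K'\cup(E[z]\setminus e_z)\big).\label{key}
\end{align}
The first term on the right has expectation at most $\eta\Lambda n$ by (\ref{two}).

For the second term, fix the samples and fix $x'$ in a large class. This determines $K'$. For each $z\in N(x')$, inequality (\ref{chain}) gives
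$$\sum_{e\in E[z]}f\big(e\,|\,K'\cup(E[z]\setminus e)\big)\le f(E[z]\,|\,K').$$
The element $x$ is uniform in a set of size at least $\gamma2^{-m}n$. Thus the conditional expectation of the second term is at most
$$\frac{2^m}{\gamma n}\sum_{z\in N(x')}f(E[z]\,|\,K').$$
By (\ref{two}), the expectation of this quantity is at most $2^m\Lambda n/(\gamma m')$.

Combining (\ref{lowG}) and (\ref{key}), we obtain
$$\frac{3\eps^2}4-\frac mn\le\eta\Lambda+\frac{2^m\Lambda}{\gamma m'}\le\frac{\eps^2}2.$$
Therefore $n\le4m^*/\eps^2$. The numbers $s_j=m_j+c+1$ satisfy $s_0=c+2$ and $s_{j+1}\le2^{s_j}$. There are $\lceil4\Lambda/\eps^2\rceil$ steps, so the stated bound follows. \qed

\section{Triple Decomposition with One Structured Factor}

The main result on triple decomposition is the following theorem. Here $\log^*r$ is the number of times that $\log_2$ must be applied to $r$ to reach a value at most one.

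\begin{theorem}\label{main}
Let $\D_R=\A\B\C$ be a triple decomposition of bond dimension $r\ge2$ over any field.
\begin{enumerate}
\item If one factor is a selection factor, then $R=O(r^2/\sqrt{\log^*r})$, with an absolute implied constant.
\item For every $\eps>0$ and $k$ there is $r_0(\eps,k)$ such that, if $r\ge r_0$ and one factor is a $k$-group factor or is $k$-sparse, then $R\le\eps r^2$.
\end{enumerate}
No assumption is made on the other two factors.
\end{theorem}

We treat the three classes in turn. The slices $C_1,\dots,C_R$ are linearly independent by (\ref{form}), because the forms $u_tv_t$ are.

\subsection{Selection Factors}

Let the nonzero entry of $C_t$ be $\lambda_t$, at position $(p_t,q_t)$. These positions are distinct. Take $\sX=\sZ=[r]$, and identify $t$ with the cell $(q_t,p_t)$. This gives a set $E$ of $R$ cells. Attach the vector $B_{p_t}\ee_t\in\FF^r$ to the cell $t$, where $\ee_t$ is the $t$-th unit vector. Let $f$ be the rank function of these vectors, so that $f(E)\le r$.

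Fix $t$, and let $j$ be a cell of $E[N(q_t)]$. Then there is a cell $l$ with $q_l=q_t$ and $p_l=p_j$. By (\ref{form}),
$$\lambda_l\langle A_{q_t}\ee_t,B_{p_j}\ee_j\rangle=X_l(\ee_t,\ee_j).$$
The right side is zero if $j\ne t$. If $j=t$, then $l=t$ and the right side is one. Thus the functional $\langle A_{q_t}\ee_t,\cdot\rangle$ separates the vector of $t$ from all the other vectors of $E[N(q_t)]$, and (\ref{coloop}) holds.

Theorem \ref{poly} with $\Lambda=1$ and $\eps=R/r^2$ gives $\log^*r=O(r^4/R^2)$. This proves the first part of Theorem \ref{main}.

\subsection{Group Factors}

We use the Cayley graph construction by which arithmetic removal lemmas are deduced from the graph removal lemma \cite{RS,KSV}. Let $C_t$ be a nonzero multiple of $\sigma(g_t)$. The elements $g_t$ are distinct. Take $\sX=\sZ=G$, $Y=\FF^{r\times r}$ and
$$E=\{(g,h):h^{-1}g=g_t\mbox{ for some }t\},$$
$$V_g=\{\sigma(g)A(\uu):\uu\in\FF^R\},\qquad W_h=\{\sigma(h)^{-T}B(\vv):\vv\in\FF^R\}.$$
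If $h^{-1}g=g_t$, then (\ref{form}) shows that $\langle\sigma(g)A(\uu),\sigma(h)^{-T}B(\vv)\rangle$ is a fixed nonzero multiple of $u_tv_t$. So the pairing has rank one on every edge.

Let $\eps'=\eps/(k+2)$, where we may assume $\eps<1$. For $r^2\ge1/\delta_0(\eps')$, apply Theorem \ref{removal} with $\eps'$. Let $U_g$ and $\widetilde U_h$ be the preimages in $\FF^R$ of $V'_g$ and $W'_h$.

For an edge $(g,h)\in E'$ with label $t$, either $u_t$ vanishes on $U_g$ or $v_t$ vanishes on $\widetilde U_h$. The edges at a given vertex have distinct labels, and the number of coordinates that vanish on a subspace is at most its codimension. Hence $|E'|\le2\eps'r^2|G|$, and
$$R|G|=|E|\le\eps'|G|^2+2\eps'r^2|G|\le\eps r^2|G|.$$
This proves the second part of Theorem \ref{main} for group factors.

\subsection{Sparse Factors}

For sparse factors we prove a statement about all tensors whose frontal slices have low rank.

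\begin{theorem}\label{sparse}
For every $\eps\in(0,1)$ and $k$ there is $\delta>0$ with the following property. Let $\X=\A\B\C$ have bond dimension $r$ over any field, with $\C$ being $k$-sparse. If every frontal slice of $\X$ has rank at most $\delta r$, then ${\rm SliceRank}(\X)\le\eps r^2$.
\end{theorem}

The slices of $\D_R$ have rank one. So Theorem \ref{sparse} and Lemma \ref{tao} complete the proof of Theorem \ref{main}, with $r_0=\lceil1/\delta\rceil$.

The new difficulty is that several high rank terms in (\ref{form}) may cancel. The next lemma confines such cancellation to $O(r)$ small blocks of indices. It is related to the fact that a code with many spread-out short parity checks has small rate \cite{BV,DK}.

\begin{lemma}\label{split}
Let $\eps\in(0,1)$, let $k$ be a positive integer, and let $\psi$ map the positive integers to $(0,1)$. There is $M^*=M^*(\eps,k,\psi)$ with the following property. Let $\rho$ be a polymatroid on a set $\Theta$ of size $n$, with $\rho(\theta)\le n$ for all $\theta\in\Theta$. Let $\Sigma_t$ $(t\in T)$ be subsets of $\Theta$ of size at most $k$, where $|T|\le n^2$.

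Then there are a positive integer $M\le M^*$, a set $S\subseteq\Theta$ with $|S|\le\eps n$, a family $\I$ of at most $Mn$ subsets of $\Theta$, and a set $T'\subseteq T$ with $|T\setminus T'|\le\eps n^2$, such that the following holds. For each $t\in T'$, some set $\Sigma'_t$ with $\Sigma_t\setminus S\subseteq\Sigma'_t\subseteq\Sigma_t$ is partitioned into members of $\I$, and every part $I$ satisfies
\begin{equation}\label{indep}
\rho(I\,|\,S)-\rho\big(I\,|\,S\cup(\Sigma'_t\setminus I)\big)\le\psi(M)\,n.
\end{equation}
\end{lemma}
{\bf Proof} Let $S_0$ be the set of elements that lie in $\Sigma_t$ for more than $4kn/\eps$ indices $t$. Then $|S_0|\le\eps n/4$. Put $\Sigma'_t=\Sigma_t\setminus S_0$.

For a positive integer $a$, let $H_a$ be the graph on $\Theta$ that joins two elements if they lie together in $\Sigma'_t$ for at least $n/a$ indices $t$. Its degrees are at most $4k^2a/\eps$. Hence it has at most $M(a)n$ nonempty connected vertex sets of size at most $k$, where
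$$M(a)=\lceil k(4k^3a/\eps)^k\rceil.$$
Put $\ell(a)=\lceil32k^2/(\eps\psi(M(a)))\rceil$ and $\pi(a)=\eps/(8\ell(a))$. Let $b(a)$ be the least integer greater than $a$ such that
\begin{equation}\label{bchoice}
\frac{4kM(a)\,\pi(a)^{-k}}{\eps\,b(a)}\le\frac1{\ell(a)^2}.
\end{equation}

Let $a_0=1$ and $a_{j+1}=b(a_j)$. The graphs $H_{a_j}$ increase with $j$, and each $\Sigma'_t$ contains at most $k^2$ pairs. So there is $j<\lceil4k^2/\eps\rceil$ such that at most $\eps n^2/4$ indices $t$ have a pair of $\Sigma'_t$ in $H_{a_{j+1}}\setminus H_{a_j}$. Discard these indices. Fix $a=a_j$, and write $M,\ell,\pi,b$ for the corresponding values. Note that $M$ is bounded in terms of $\eps,k,\psi$.

For each remaining $t$, partition $\Sigma'_t$ into the components of the graph that $H_a$ induces on it. Let $\I$ be the family of parts that occur, so that $|\I|\le Mn$. Let $T_I$ be the set of remaining indices that have $I$ as a part. Call $I$ rare if $|T_I|<\eps n/(4M)$. At most $\eps n^2/4$ indices have a rare part.

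Fix a part $I$ that is not rare, and put $J_t=\Sigma'_t\setminus I$ for $t\in T_I$. No element of $J_t$ is joined to an element of $I$ in $H_a$, and so none is joined to one in $H_b$. Thus every element of $\Theta$ lies in $J_t$ for fewer than $n/b$ indices $t\in T_I$. For independent uniform $t,t'\in T_I$, this gives
$$\Pr(J_t\cap J_{t'}\ne\emptyset)\le\frac{4kM}{\eps b}.$$

Let $F_1,\dots,F_\ell$ be independent random subsets of $\Theta$, each containing every element independently with probability $\pi$. For uniform $t\in T_I$, the law of $F_i\cup J_t$ has the density
$$w(F)=\EE_t\big[\pi^{-|J_t|}1(J_t\subseteq F)\big]$$
with respect to the law of $F_i$. By (\ref{bchoice}),
$$\EE\,w(F_i)^2=\EE_{t,t'}\,\pi^{-|J_t\cap J_{t'}|}\le1+\ell^{-2}.$$
Hence $\EE|w(F_i)-1|\le1/\ell$.

Put $S_i=S_0\cup F_1\cup\dots\cup F_i$. Since $0\le\rho(I\,|\,\cdot)\le kn$, we obtain
$$\EE\,\rho(I\,|\,S_{i-1}\cup J_t)\ge\EE\,\rho(I\,|\,S_{i-1}\cup F_i\cup J_t)\ge\EE\,\rho(I\,|\,S_i)-\frac{kn}\ell.$$
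Summing over $i$, the terms $\EE\,\rho(I\,|\,S_i)$ telescope, and
$$\sum_{i=1}^\ell\EE\big[\rho(I\,|\,S_{i-1})-\rho(I\,|\,S_{i-1}\cup J_t)\big]\le2kn.$$

Now choose $i\in[\ell]$ uniformly, and let $S=S_{i-1}$. There are at most $kn^2$ pairs $(t,I)$ with $t\in T_I$, and the left side of (\ref{indep}) is nonnegative. By Markov's inequality, the expected number of pairs with $I$ not rare that violate (\ref{indep}) is at most
$$\frac{2k^2n^2}{\ell\,\psi(M)}\le\frac{\eps n^2}{16}.$$
Also $\EE|S\setminus S_0|\le\eps n/8$. So with probability at least $1/2$, there are at most $\eps n^2/4$ such pairs and $|S\setminus S_0|\le\eps n/2$. Fix such an $S$. Discard the indices in these pairs and the indices with a rare part, and let $T'$ be the set that is left. \qed

\noindent{\bf Proof of Theorem \ref{sparse}} The slice rank depends only on the span of the forms $X_t$. We may therefore rescale the slices of $\C$ and keep only a basis of their span. So the index set $T$ has at most $r^2$ elements, and all entries of $\C$ lie in $\Omega\cup\{0\}$. Put
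$$\eps_0=\frac\eps9,\quad M_1(M)=2M(k+1)^{k^2},\quad\eps_1(M)=\frac{\eps_0}{kM_1(M)^2},\quad\psi(M)=\frac{\delta_0(\eps_1(M))}5.$$
Let $M^*=M^*(\eps_0,2k,\psi)$ and $\delta=\min_{M\le M^*}\psi(M)$.

Let $\Theta$ be the disjoint union of the $r$ indices $q$ and the $r$ indices $p$, so that $n=2r$. For $I\subseteq\Theta$, define the linear maps
$$A_I\uu=(A_q\uu)_{q\in I},\qquad B_I\vv=(B_p\vv)_{p\in I},$$
and the polymatroid $\rho(I)={\rm rank}\,A_I+{\rm rank}\,B_I$. Let $\Sigma_t$ consist of the indices $p$ and $q$ of the nonzero entries of $C_t$. Apply Lemma \ref{split} with $\eps_0$, $2k$ and $\psi$. We keep in $\I$ only the sets that occur as parts for some $t\in T'$. Each of them has at most $k$ indices of either kind.

Put $U_0=\ker A_S$ and $V_0=\ker B_S$. Their codimensions sum to at most $r|S|\le2\eps_0r^2$. For $t\in T'$, the restriction of $X_t$ to $U_0\times V_0$ is the sum of the forms
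$$\beta_{t,I,J}(\uu,\vv)=\sum_{q\in I}\sum_{p\in J}c_{pqt}\langle A_q\uu,B_p\vv\rangle,$$
where $I$ and $J$ range over the parts of $\Sigma'_t$.

We first show that each of these forms has low rank. Let
$$U_1=U_0\cap\ker A_{\Sigma'_t\setminus I},\qquad V_1=V_0\cap\ker B_{\Sigma'_t\setminus J}.$$
The left side of (\ref{indep}) is a sum of two nonnegative terms, one for $A$ and one for $B$. The term for $A$ is the codimension of $A_I(U_1)$ in $A_I(U_0)$. So this codimension is at most $2\psi(M)r$. In the same way, $B_J(V_1)$ has codimension at most $2\psi(M)r$ in $B_J(V_0)$.

The form $\beta_{t,I,J}$ depends only on $A_I\uu$ and $B_J\vv$, and it equals $X_t$ on $U_1\times V_1$. Hence its rank on $U_0\times V_0$ is at most
\begin{equation}\label{lowrank}
\delta r+4\psi(M)r\le\delta_0(\eps_1(M))\,r.
\end{equation}

We now apply Theorem \ref{removal}. Let $Y=(\FF^r)^k$, identified with its dual, so that $d=kr$. By ordering indices and padding with zeros, regard $A_I$ and $B_J$ as maps into $Y$. A $k\times k$ matrix $c$ acts on $Y$ by forming linear combinations of the $k$ components. Put
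$$\sX=\I,\qquad\sZ=\I\times(\Omega\cup\{0\})^{k\times k},\qquad V_I=A_I(U_0),\qquad W_{(J,c)}=cB_J(V_0).$$
Both vertex sets have at most $M_1(M)r$ elements. (If $\I$ is empty, this step is omitted.) Each form $\beta_{t,I,J}$ equals $\langle A_I\uu,cB_J\vv\rangle$ for some such $c$. Let $E$ be the set of pairs $(I,(J,c))$ obtained in this way.

By (\ref{lowrank}), Theorem \ref{removal} applies with $\eps_1(M)$. Define
$$U=\{\uu\in U_0:A_I\uu\in V'_I\mbox{ for all }I\},$$
$$V=\{\vv\in V_0:cB_J\vv\in W'_{(J,c)}\mbox{ for all }(J,c)\}.$$
The codimensions of $U$ in $U_0$ and of $V$ in $V_0$ sum to at most $2kM_1(M)\eps_1(M)r^2\le2\eps_0r^2$.

On $U\times V$, the forms of the edges in $E'$ vanish. So the restricted slices lie in the span of the forms of the edges in $E\setminus E'$ and the slices with $t\notin T'$. There are at most $\eps_0r^2$ of the former and $4\eps_0r^2$ of the latter. Altogether,
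$${\rm SliceRank}(\X)\le(2+2+1+4)\eps_0r^2=\eps r^2.$$
\qed

\section{An Application to Coded Caching}

We recall the model of Maddah-Ali and Niesen \cite{MN}. A server holds at least $K$ files and serves $K$ users. Each file consists of $F$ packets over a finite alphabet $\Gamma$ with $|\Gamma|\ge2$. The number $F$ is the subpacketization.

We consider uncoded placement that is the same for all files. That is, user $x$ has a set $N(x)\subseteq[F]$ and stores the packets of every file whose indices lie outside $N(x)$. The cache fraction is at most $\mu$ if $|N(x)|\ge(1-\mu)F$ for all $x$.

Each user then requests a file, and the server broadcasts a function of the files. Every user must recover the requested file without error from this message and the cache. The rate is at most $\Lambda$ if, for every list of requests, the message takes at most $|\Gamma|^{\Lambda F}$ values.

Graphs with large induced matchings give schemes with $F=O(K)$ and rate $K^{\eps}$ for any fixed $\eps>0$ \cite{STD}. Constant rate with $F=O(K)$ was excluded in \cite{SZG} for placement delivery arrays. In such a scheme every transmission is a sum of packets, and each missing packet is decoded from a single transmission. The next result has no restriction on the delivery code. Its proof uses the standard entropy polymatroid of an index coding problem, as in \cite{BKL}.

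\begin{corollary}
Fix $\mu<1$, $\Lambda\ge1$ and a positive integer $C$. For all sufficiently large $K$, every scheme as above with cache fraction at most $\mu$ and rate at most $\Lambda$ has $F>CK$. The threshold for $K$ does not depend on $\Gamma$.
\end{corollary}
{\bf Proof} Let user $x$ request file $x$, and put $E=\{(x,z):z\in N(x)\}$. For $e=(x,z)\in E$, let $\xi_e$ be packet $z$ of file $x$. Take these packets independent and uniform, and fix all other packets to constants. Let $\Phi$ be the broadcast message. With entropy taken to base $|\Gamma|$, define
$$f(S)=H(\Phi\,|\,\xi_{E\setminus S}),\qquad S\subseteq E.$$
Then $f(\emptyset)=0$ and $f(E)\le\Lambda F$. For $e\notin S$, independence of the packets gives
$$f(e\,|\,S)=1-H\big(\xi_e\,|\,\Phi,\xi_{E\setminus(S\cup e)}\big).$$
This is nonnegative and nonincreasing in $S$, so $f$ is a polymatroid. The cache of user $x$ is a function of $\xi_{E\setminus E[N(x)]}$. Hence decodability gives (\ref{coloop}).

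Some column has at least $(1-\mu)K$ cells. By (\ref{chain}) and (\ref{coloop}), the value of $f$ on this column is at least its size. Thus $F\ge(1-\mu)K/\Lambda$.

Suppose that $F\le CK$. Add empty rows and columns to obtain an $n\times n$ array with $n=CK$. Then
$$f(E)\le\Lambda n,\qquad|E|\ge(1-\mu)KF\ge\frac{(1-\mu)^2}{\Lambda C^2}\,n^2.$$
Theorem \ref{poly} now bounds $n$ in terms of $\mu$, $\Lambda$ and $C$. \qed

\section{Concluding Remarks}

We have extended the triangle removal lemma to subspaces and the Ruzsa--Szemer\'edi theorem to polymatroids. For each class in Definition \ref{classes}, with $k$ fixed, it follows that an exact decomposition of $\D_R$ with one factor in that class has $r/\sqrt R\to\infty$ as $R\to\infty$. In contrast, $\D_R$ is a limit of real triple products with three selection factors and $r=(2/\sqrt3+o(1))\sqrt R$.

Three questions remain. First, is ${\rm TriRank}(\D_R)/\sqrt R$ unbounded when all factors are arbitrary? This would follow if Theorem \ref{sparse} held without the assumption on $\C$. Our proof needs that assumption to divide the indices of one bond into finitely many classes. Second, can the bound on $|\Omega|$ be dropped for sparse factors over an infinite field? Third, our bounds grow very slowly. Behrend's construction shows that the loss is at most $e^{O(\sqrt{\log r})}$, and even for three selection factors its true size is unknown.

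\end{document}
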